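# The Exact Price of Shallow Sampling in Multi-stage Stochastic Fractional Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-stage stochastic program the input is disclosed gradually, and a postponed action may become more expensive. For fixed $k$, Swamy and Shmoys gave an approximation scheme for $k$-stage linear programs of this kind, using a black box for the conditional distributions. Their scheme nests its samples $k-1$ deep. We ask what can be guaranteed with less nesting, or with fewer samples.

Our main result answers both questions for their canonical problem, $k$-stage fractional set cover. We fix $k$ and a bound $\lambda>1$ on the growth of prices per stage, and consider $m$ sets with prices in a polynomial range. Let $\rho_d$ be the worst-case loss from buying only in the last stage and in $d$ others, drawn from the best distribution. Every ratio above $\rho_d$ is achievable with depth $d$ and $O(\log^d m)$ samples. No ratio below $\rho_d$ is achievable with depth $d$, under any sample budget that is independent of the size of the scenario tree. Nor is it achievable with $o(\log^{d+1}m)$ samples at any depth. The lower bounds are unconditional. In particular, every ratio below $1+\frac{\lambda-1}{k-1}$ requires all $k-1$ levels of nesting.

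## 1 Introduction

Multi-stage stochastic optimization models a planner who learns about demand over time and pays for waiting. In the *$k$-stage fractional set cover* problem, nature follows a random root-leaf path in a scenario tree with $k$ levels. At each node on the path we may buy fractions of $m$ given sets, whose prices grow by a factor of at most $\lambda$ per stage. The leaf names the elements that our purchases must cover. The tree may be enormous, and we access it through a black box that samples a continuation of any given node.

Swamy and Shmoys [18] showed that the sample average approximation (SAA) method is a fully polynomial approximation scheme for this problem, and for many others, when $k$ is fixed. The method samples stage 2 outcomes, restarts the simulator from each of them, restarts it again from each resulting stage 3 outcome, and so on. We say that its sampling has *depth* $k-1$. Each level of nesting multiplies the sample size, so shallower methods are attractive. A method that draws a fan of scenarios from the current node, optimizes, and repeats this at the next stage has depth 1. A method that simulates such a policy in order to improve on it has depth 2. How good can these methods be?

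There is a crude way to get by with depth $d$. Keep $d$ of the first $k-1$ stages, postpone every other purchase to the next stage that is kept, and solve the resulting $(d+1)$-stage problem. If the stages are drawn from the best distribution, the loss is a number $\rho_d$ that depends only on $k$, $d$ and $\lambda$.

Our main result is that *deleting stages is optimal*. No algorithm of depth $d$ has ratio below $\rho_d$, even though it may buy in every stage, sample afresh in every stage, and compute without limit. Its sample budget may be any function of the set system and the price range. The result holds even if every price is multiplied by exactly $\lambda$ in each stage. For three stages, depths $0,1,2$ give the thresholds $\lambda^2$, $\frac{\lambda+1}{2}$ and $1$. In general, $\rho_d$ is within a factor $k$ of $\lambda^{\lceil k/(d+1)\rceil-1}$, and
$$\rho_d=\lambda-(\lambda-1)\frac{d}{k-1}\qquad\text{when } d\ge \frac{k-1}{2}.$$
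If $\lambda$ instead bounds the growth of prices over the whole horizon, this linear formula holds for every $d$.

The same thresholds govern the number of samples when the depth is unrestricted. Fix $k$, $\lambda$ and a ratio $\alpha$ with $\rho_d<\alpha<\rho_{d-1}$. For prices in $[1,m]$, we show that $\Theta(\log^d m)$ samples are necessary and sufficient for an $\alpha$-approximation. Thus the exponent of the sample complexity is a step function of the desired ratio, and we locate every step. We also find the thresholds when only the first-stage decision is required, which is the form of the main theorem of [18].

The lower bound is the main contribution. Along a chain of $d+1$ stages, each node splits a secret among its descendants, and they split their shares in turn. The top secret stays perfectly hidden unless the samples branch at every link of the chain. A scenario must then reward a planner who knows the hidden data, without disclosing it. We arrange this by imposing covering constraints for *every* hidden history that could have produced the scenario. Each chain forces an uninformed planner to postpone a purchase somewhere along it. We run all chains at once, and an interval-piercing argument converts these postponements into exactly $\rho_d$.

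Earlier lower bounds address different questions. Shmoys and Swamy [16] showed that the sample size must grow with $\lambda$, already for two stages. Shapiro [15] gave sample bounds for multi-stage SAA that are exponential in $k$, and Reaiche [13] proved a comparable lower bound for that particular method. Kearns, Mansour and Ng [9] proved an exponential lower bound for planning in Markov decision processes, where actions steer the process. The closest antecedent of depth is the *rank* of Hoover and Keisler [8], which counts nested conditional expectations. Bartl, Beiglböck and Pammer [1] showed that processes that agree to low rank can have different optimal stopping values. Chen and Goldberg [6] approximated optimal stopping using a bounded number of nestings. We know of no earlier determination of the best ratio for a given depth, or for a given sample exponent, in the model of [18].

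On the algorithmic side, Lan and Zhou [11] gave a nested stochastic approximation method. Zhang and Jaillet [19] and Cetin, Chen and Goldberg [4] showed how to evaluate a gradient method on the whole tree lazily. Our upper bound uses their idea with an unnormalized multiplicative update, as in [10], adapted to give a multiplicative guarantee. Aggregating stages is a standard heuristic (see [17]), and Gupta, Nagarajan and Vazirani [7] analyzed policies that act in only two stages for robust covering problems. Byrka and Srinivasan [3] removed the dependence on $k$ from the set cover rounding of [18]. Our results concern the linear program that is rounded.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. The distribution is given by a finite tree with stages $1,\dots,k$, where $k\ge2$. Node $u$ is reached with probability $p_u>0$ and has prices $w^u\in\mathbb R^m_{>0}$. The nodes on nature's path are called *realized*. We choose $y_u\ge\mathbf 0$ at each non-leaf node. For a leaf $\ell$, let $y(\ell)$ be the sum of $y_u$ over its proper ancestors. We consider the program
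$$\min\ F(y)=\sum_{u\text{ non-leaf}}p_u\,w^u\cdot y_u+\sum_\ell p_\ell f_\ell(y(\ell)),\tag{P}$$
$$f_\ell(x)=\min\{w^\ell\cdot y+c^\ell\cdot r:\ y,r\ge\mathbf 0,\ D^\ell r+T^\ell(x+y)\ge j^\ell\},$$
where $T^\ell\ge\mathbf 0$ and $0\le f_\ell(x)<\infty$ for all $x\ge\mathbf 0$. These are the programs of [18] whose constraints all appear in the last stage. Let $OPT$ be the optimum. In fractional set cover, $f_\ell(x)$ is the cost of extending $x$ to a fractional cover of the target set of $\ell$.

**Claim 2.1** *The function $f_\ell$ is convex and nonincreasing, and $f_\ell(x)\le f_\ell(x+y)+w^\ell\cdot y$ for $x,y\ge\mathbf 0$. For every $x\ge\mathbf 0$ there is a vector $g_\ell(x)$ with $\mathbf 0\le g_\ell(x)\le w^\ell$ such that $f_\ell(x')\ge f_\ell(x)-g_\ell(x)\cdot(x'-x)$ for all $x'\ge\mathbf 0$.*

**Proof :** By duality, $f_\ell(x)$ is the maximum of $z\cdot(j^\ell-T^\ell x)$ over $z\ge\mathbf 0$ with $(T^\ell)^{\mathrm T}z\le w^\ell$ and $(D^\ell)^{\mathrm T}z\le c^\ell$. Take $g_\ell(x)=(T^\ell)^{\mathrm T}z$ for an optimal $z$. This proves the last assertion, which implies the others. ■

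An *inflation law* is a nondecreasing function $\varphi:\mathbb Z\to\mathbb R_{>0}$ with $\varphi(0)=1$ and $\varphi(i+j)\le\varphi(i)\varphi(j)$ for all $i$ and all $j\ge0$. An instance *obeys* $\varphi$ if $w^v\le\varphi(j)w^u$ whenever $v$ is a descendant $j$ stages below $u$. We write $\Lambda=\varphi(k-1)$. The *per-stage law* $\varphi(j)=\lambda^j$ gives the model of [18]. The *total law* has $\varphi(j)=1$ for $j\le0$ and $\varphi(j)=\lambda$ for $j\ge1$.

In each stage, an algorithm sees the realized node and its data, calls the black box, and then buys. A *call* at node $u$ returns a path from $u$ to a leaf, drawn from the conditional distribution, with the names and data of its nodes. An *$\alpha$-approximation algorithm* always ends with a feasible solution and has expected cost at most $\alpha\cdot OPT$.

The *sample size* is the worst-case total number of calls in all stages. It may depend arbitrarily on $k$, $\varphi$, the set system and the price range. As in [18], it may not depend on the size of the tree. Otherwise one could learn the entire tree by sampling from the root.

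**Definition 2.2** *A node has depth $0$ from the time it is realized, and depth $\infty$ while it is unseen. A call at a node of depth $j$ gives depth $j+1$ to all previously unseen nodes on the returned path. An algorithm has depth (at most) $d$ if it makes calls only at nodes of depth less than $d$.*

## 3 The stage-deletion method

For $A\subseteq[k-1]$, let $\mathrm{next}_A(t)=\min\{s\in A\cup\{k\}:s\ge t\}$. For $0\le d\le k-1$, define
$$\rho_d=\min_\mu\ \max_{t\in[k-1]}\ \mathrm E_{A\sim\mu}\big[\varphi(\mathrm{next}_A(t)-t)\big],\tag{1}$$
where $\mu$ ranges over distributions on sets $A\subseteq[k-1]$ with $|A|\le d$.

Let $y^*$ be an optimal solution to (P). Let $y^A$ be the solution that postpones each stage $t$ purchase of $y^*$ to stage $\mathrm{next}_A(t)$.

**Lemma 3.1** *If $\mu$ attains (1), then $\mathrm E_{A\sim\mu}[F(y^A)]\le\rho_d\cdot OPT$.*

**Proof :** Postponing a purchase from stage $t$ to stage $s$ multiplies its cost by at most $\varphi(s-t)$. For $s=k$ this uses Claim 2.1. Now take expectations over $A$, and use $\rho_d\ge1$ for the last-stage cost of $y^*$. ■

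The minimax theorem, applied to (1), gives the following.

**Lemma 3.2** *There are weights $a_1,\dots,a_{k-1}\ge0$ with sum $1$ such that $\sum_ta_t\,\varphi(\mathrm{next}_A(t)-t)\ge\rho_d$ whenever $|A|\le d$.*

**Theorem 3.3** *Fix $k$, an inflation law $\varphi$, an integer $0\le d\le k-1$, and $\alpha\ge1$. Consider $k$-stage fractional set cover instances that obey $\varphi$ and have $m$ sets with prices in $[1,m]$.*

*(i) If $\alpha>\rho_d$, there is an $\alpha$-approximation algorithm with depth $d$ and sample size $O(\log^dm)$.*

*(ii) If $\alpha<\rho_d$ and $m$ is sufficiently large, every $\alpha$-approximation algorithm has depth greater than $d$ and sample size $\Omega(\log^{d+1}m)$.*

**Proof details** Section 4 proves (i) by competing with $y^A$. Section 5 proves (ii) by constructing instances on which an informed planner spends exactly $a_t$ in stage $t$, while a shallow algorithm does essentially no better than some set $A$ in Lemma 3.2. Section 6 evaluates $\rho_d$ and treats first-stage decisions.

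## 4 Sufficiency of depth $d$

We begin with a one-dimensional regret bound. Let $0<\epsilon\le1$ and $0<\zeta\le Z$, and set
$$\beta=\frac{\epsilon}{2\Lambda^2},\qquad J=\Big\lceil\frac{4\Lambda^2}{\epsilon^2}\Big(1+\ln\frac Z\zeta\Big)\Big\rceil.$$

**Lemma 4.1** *Let $\gamma^1,\dots,\gamma^J\in[-\Lambda,1]$. Put $z^1=\zeta$, $z^{j+1}=z^j(1-\beta\gamma^j)$ and $\bar z=\frac1J\sum_{j\le J}z^j$. For every $z^*\in[0,Z]$,*
$$\frac1J\sum_{j\le J}\gamma^j(z^j-z^*)\le\epsilon z^*+\min(\zeta,\bar z).$$

**Proof :** Write $z'=z^{J+1}$. Telescoping gives $\beta\sum_j\gamma^jz^j=\zeta-z'$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we also have $-\beta\sum_j\gamma^j\le\ln(z'/\zeta)+J\beta^2\Lambda^2$. Hence
$$\beta\sum_j\gamma^j(z^j-z^*)\le\big[\zeta-z'+z^*\ln(z'/\zeta)\big]+z^*J\beta^2\Lambda^2.$$
If $z'\le\zeta$, the bracket is at most $\zeta-z'\le\min(\zeta,\beta J\bar z)$, because each $\gamma^j\le1$. If $z'>\zeta$, then $z^*\ln(z'/Z)\le\max(0,z'-Z)\le z'-\zeta$, so the bracket is at most $z^*\ln(Z/\zeta)$. Divide by $\beta J\ge1$, and note that $\beta\Lambda^2$ and $\ln(Z/\zeta)/(\beta J)$ are both at most $\epsilon/2$. ■

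**Theorem 4.2** *Suppose that (P) obeys $\varphi$, and that we know $U$ such that some optimal solution has $w^u\cdot y^*_u\le U$ at every non-leaf node. For $0<\epsilon\le1$ and $0<\eta\le U$, there is an algorithm of depth $d$ with expected cost at most*
$$(1+\epsilon)\rho_d\cdot OPT+\eta\Pr\nolimits_\ell[f_\ell(\mathbf 0)>0].$$
*Its sample size is less than $(J+1)^d$, where $J=O\big(\frac{\Lambda^2}{\epsilon^2}\log\frac{km\Lambda U}{\eta}\big)$. It solves one last-stage LP per sample.*

**Proof :** Draw $A$ from an optimal $\mu$, and call the nodes in the stages of $A$ *active*. Put $Z=k\Lambda U$ and $\zeta=\eta/(km\Lambda)$. The numbers $z^*_{u,i}=w^u_iy^A_{u,i}$ lie in $[0,Z]$.

We first define a process on the whole tree. For each active $u$ and each $j\in[J]$, draw an independent leaf $\ell(u,j)$ from the conditional distribution at $u$. Start from $z^1_{u,i}=\zeta$. Put $y^j_{u,i}=z^j_{u,i}/w^u_i$ at active nodes and $y^j_u=\mathbf 0$ elsewhere. With $\ell=\ell(u,j)$, update by
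$$\gamma^j_{u,i}=1-\frac{g_\ell(y^j(\ell))_i}{w^u_i},\qquad z^{j+1}_{u,i}=z^j_{u,i}(1-\beta\gamma^j_{u,i}).$$
By Claim 2.1, $\gamma^j_{u,i}\in[-\Lambda,1]$. The leaves $\ell(\cdot,j)$ are independent of $y^j$, so the subgradient inequality gives
$$\mathrm E[F(y^j)]-F(y^A)\le\mathrm E\sum_{u\text{ active}}p_u\sum_i\gamma^j_{u,i}(z^j_{u,i}-z^*_{u,i}).$$
Let $\bar y$ and $\bar z$ be the averages of the first $J$ iterates. By convexity and Lemma 4.1,
$$\mathrm E[F(\bar y)]\le(1+\epsilon)F(y^A)+\mathrm E\sum_{u\text{ active}}p_u\sum_i\min(\zeta,\bar z_{u,i}).$$
The algorithm buys $\max(0,\bar z_{u,i}-\zeta)/w^u_i$. Compared with $\bar y$, this saves exactly the last term. By Claim 2.1 it raises each $f_\ell$ by at most $km\Lambda\zeta=\eta$, and not at all if $f_\ell(\mathbf 0)=0$. Lemma 3.1 now gives the cost bound.

We evaluate this process lazily, storing everything that is computed. The procedure $\mathrm{Advance}(u,j)$ computes $y^1_u,\dots,y^j_u$, given the first $j-1$ iterates at the active proper ancestors of $u$. For each $n=1,\dots,j-1$ such that $y^{n+1}_u$ is not yet stored, it does the following.

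1. Call the black box at $u$ to obtain $\ell(u,n)$.
2. Run $\mathrm{Advance}(v,n)$ for the active nodes $v$ strictly below $u$ on the returned path, from the top down.
3. Compute $y^{n+1}_u$.

Each recursive invocation meets its precondition, and $y^n(\ell(u,n))$ is available in step 3. At each realized active node $u$ we run $\mathrm{Advance}(u,J)$.

Let $N_r$ bound the number of calls in an invocation at a node with $r$ active stages remaining, including its own. We may take $N_r=J(1+N_1+\dots+N_{r-1})$, so $1+N_1+\dots+N_d=(J+1)^d$. Finally, a seen node in the $r$th active stage is either realized or was first seen in a call at an earlier active stage. By induction its depth is at most $r-1<d$. ■

**Proof of Theorem 3.3(i) :** Some optimal solution has all coordinates at most 1, so we may take $U=m^2$. Every scenario with a nonempty target set costs at least 1, so $OPT\ge\Pr[f_\ell(\mathbf 0)>0]$. Apply Theorem 4.2 with $\eta=\epsilon$ a sufficiently small constant. ■

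## 5 The lower bound for $k$-stage programs

**Theorem 5.1** *Fix $k$, $\varphi$, $0\le d\le k-2$ and $\epsilon\in(0,1)$. There are constants $C,W$ such that for every integer $M\ge1$ there is a set system, with at most $2^{CM}$ sets and elements, with the following properties. Its prices depend only on the set and the stage, obey $\varphi$, and lie within a factor $W$ of each other. For every $N$, there is a distribution over instances on this set system, each with $OPT\le1$, such that every algorithm making at most $N$ calls pays at least $(1-\epsilon)\rho_d$ with probability at least $1-\epsilon$, provided that*

*(a) the algorithm has depth at most $d$, or (b) $N<(M+1)^{d+1}$.*

The probability is over the instance, the realized path, the samples and the algorithm's coins. In case (b), calls may be made at arbitrary nodes, seen or unseen.

### 5.1 An illustrative example: three stages

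We first describe informally the case $k=3$, $d=1$, where $\rho_1=\frac{1+\lambda}2$. The root holds a random affine function $\theta_1$ over a large finite field. A stage 2 node has a public evaluation point $b_2\ne0$, and holds a fresh random affine function $\theta_2$ with $\theta_2(0)=\theta_1(b_2)$. A leaf has a public point $b_3\neq0$ and discloses $\theta_2(b_3)$. One leaf below a stage 2 node says nothing about $\theta_2(0)$. So a fan of scenarios through distinct stage 2 nodes says nothing about $\theta_1$.

The goods for sale are guesses for $\theta_1$ and $\theta_2$, each costing $\frac12$ in its own stage. A leaf imposes one constraint, with right-hand side $\frac{1+\lambda}2$, for each candidate pair of functions consistent with the disclosed value. A guess normally contributes $\frac12$ to this constraint. It contributes $\frac\lambda2$ if it is *flagged*, which happens when it differs from the candidate function but agrees with it at the next evaluation point. A guess for $\theta_1$ is also flagged if it agrees with the candidate at $0$.

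Against every candidate pair, at least one of the two true functions is flagged. So an informed planner pays 1. An algorithm of depth 1 must in particular satisfy the constraint of the true pair. It can almost never find a flagged guess for that constraint before the price of the guess has risen, so it pays about $\frac{1+\lambda}2$.

### 5.2 Sharing secrets along the tree

We now give the general construction. Write $\rho=\rho_d$. Choose $\delta\le\epsilon^2/(4k2^k\Lambda)$ with $1/\delta$ an integer. Set
$$q=2^{5/\delta},\qquad B=4M/\delta,\qquad V=\mathbb F_q^{2M},$$
and let $e_0\in V$ be the first unit vector. Note that $1/q\le\delta$ and $1/B\le\delta$.

We use Shamir's secret sharing [14], composed recursively as in [2]. As in [5], a random linear code replaces polynomials, so that the field size does not grow with $M$.

**Lemma 5.2** *There are $e_1,\dots,e_B\in V$ such that (i) no $M$ of them have $e_0$ in their span, and (ii) every nonzero $\theta\in V$ satisfies $e_b\cdot\theta=0$ for at most $\delta B$ indices $b\in[B]$.*

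**Proof :** Choose the vectors independently and uniformly. A union bound over index sets and coefficients shows that (i) fails with probability at most $2^Bq^Mq^{-2M}=2^{-M/\delta}$. Since $\delta B=4M$, (ii) fails with probability at most $q^{2M}2^Bq^{-4M}=2^{-6M/\delta}$. The sum is less than 1. ■

Write $\theta[b]=e_b\cdot\theta$. We think of $\theta[0]$ as a secret and of $\theta[1],\dots,\theta[B]$ as its shares.

Every non-leaf node of the tree has $\Delta$ equally likely children, where $\Delta\ge2(N+k)^2/\epsilon$ is a multiple of $B$. Each node $u$ has a public *digit* $b(u)\in[B]$, and each digit occurs equally often among the children of any node. The root has digit 1. The tree and its node names are the same in all instances.

A *chain* is a set $G=\{t_0<\dots<t_d\}\subseteq[k-1]$. Put $t_{d+1}=k$. When $G$ is understood and $t=t_i$, write $t^+=t_{i+1}$. The *$G$-children* of a node in stage $t\in G$ are its descendants in stage $t^+$. Independently for every chain $G$, we label the tree from the top down, using fresh randomness at each step.

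- Each node $u$ in stage $t_0$ gets a uniform secret $\sigma_{G,u}\in\mathbb F_q$.
- Each node $u$ in a stage of $G$ gets a uniform vector $\theta_{G,u}\in V$ subject to $\theta_{G,u}[0]=\sigma_{G,u}$.
- Each $G$-child $u'$ of $u$ gets the secret $\sigma_{G,u'}=\theta_{G,u}[b(u')]$.

The target set of a leaf $\ell$ will depend only on its name and its secrets $(\sigma_{G,\ell})_G$. We let the algorithm see these secrets whenever it samples $\ell$.

Given a set $\mathcal L$ of leaves and a chain $G$, call a leaf *$G$-exposed* if it lies in $\mathcal L$. Call a node in a stage of $G$ *$G$-exposed* if more than $M$ of its $G$-children are. We say that $\mathcal L$ is *thin* if, for every chain $G$, no node in stage $\min G$ is $G$-exposed. Subsets of thin sets are thin.

**Lemma 5.3** *Let $\mathcal L$ be a fixed thin set, $G$ a chain, and $u$ a node in stage $\min G$. Then $\sigma_{G,u}$ is independent of the collection of all secrets at the leaves of $\mathcal L$.*

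**Proof :** Different chains are labeled independently, and so are the subtrees of different nodes in stage $\min G$. It therefore suffices to consider the $G$-labels below $u$. For a node $v$ in a stage of $G\cup\{k\}$, let $Z_v$ list the $G$-secrets of the leaves of $\mathcal L$ in its subtree. We show from the bottom up that if $v$ is not exposed, then the law of $Z_v$ given $\sigma_{G,v}=\sigma$ does not depend on $\sigma$.

If $v$ is an unexposed leaf, $Z_v$ is empty. Otherwise, condition on $\theta_{G,v}$. The lists of the $G$-children are then independent, and the law of each depends only on that child's secret. By induction, only the exposed children's secrets matter. So the law of $Z_v$ depends on $\theta_{G,v}$ through at most $M$ shares. By Lemma 5.2(i), some $\theta\in V$ has $\theta[0]=1$ and has all these shares equal to zero. Translating by multiples of $\theta$ shows that the joint law of these shares is the same for every $\sigma$. ■

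**Lemma 5.4** *Under (a) or (b), the set of sampled leaves is thin with probability at least $1-\epsilon/2$.*

**Proof :** An exposed node in stage $t_0$ has at least $(M+1)^{d+1}$ sampled leaves below it. This settles case (b).

In case (a), call the run *fresh* if every realized step, and the first step of every sampled path, goes to a previously unseen child. There are at most $N+k$ such steps, and a node has at most $N+1$ seen children. So the run is fresh with probability at least $1-(N+k)^2/\Delta\ge1-\epsilon/2$.

In a fresh run, at most one child of a seen node $v$ has the same depth as $v$. This is the realized child if $v$ is realized, and otherwise the child on the path that first revealed $v$. Every other seen child was revealed by a call at $v$, and has depth one greater.

Since $M\ge1$, an exposed non-leaf node has two exposed $G$-children. By considering their lowest common ancestor, we see that one of them has greater depth than the node itself. Starting in stage $t_0$ and repeating this $d+1$ times would give a sampled leaf of depth at least $d+1$. An algorithm of depth $d$ sees no such leaf. ■

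### 5.3 The set system

A *history* $H$ consists of digits $b_1=1,b_2,\dots,b_k\in[B]$ and vectors $\theta_{G,t}\in V$, one for each chain $G$ and each $t\in G$, such that
$$\theta_{G,t^+}[0]=\theta_{G,t}[b_{t^+}]\qquad\text{whenever }t^+<k.\tag{2}$$
Its *trace* consists of its digits and the values $\theta_{G,\max G}[b_k]$ for all $G$. The labels on the path to a leaf $\ell$ form a history $H_\ell$. The trace of $H_\ell$ is determined by the name and the secrets of $\ell$.

An *item* is a tuple $v=(t,b,(\psi_G)_{G\ni t})$ with $t\in[k-1]$, $b\in[B]$ and $\psi_G\in V$. Using the weights of Lemma 3.2, its price in stage $s\in[k]$ is
$$w_s(v)=a_t\,\varphi(s-t).$$
These prices are nondecreasing in $s$ and obey $\varphi$. Under the per-stage law they are multiplied by exactly $\lambda$ in each stage. A history $H$ determines the items $v_t(H)=(t,b_t,(\theta_{G,t})_{G\ni t})$ for $t\in[k-1]$.

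Fix a history $H$ and an item $v=(t,b,(\psi_G))$. If $b\ne b_t$, set $\tau_H(v)=0$ and $\pi_H(v)=0$. If $b=b_t$, we say that a chain $G\ni t$ *flags* $v$ against $H$ if either

**(F1)** $\psi_G\ne\theta_{G,t}$ and $\psi_G[b_{t^+}]=\theta_{G,t}[b_{t^+}]$; or

**(F2)** $t=\min G$ and $\psi_G[0]=\theta_{G,t}[0]$.

In this case let $\tau_H(v)$ be the largest value of $t^+$ over the chains that flag $v$, or $t$ if no chain does. Set $\pi_H(v)=w_{\tau_H(v)}(v)$. We will require a cover to buy items of total $\pi_H$-value about $\rho$.

**Lemma 5.5** *If $H$ and $H'$ have the same trace, then $\sum_{t=1}^{k-1}\pi_H(v_t(H'))\ge\rho$.*

**Proof :** Write $v_t=v_t(H')$ and $\tau_t=\tau_H(v_t)$, and use primes for the vectors of $H'$. The digits agree, so $t\le\tau_t\le k$.

We first show that every chain $G$ flags $v_t$ for some $t\in G$. The argument is the one behind the soundness of the sum-check protocol [12]. If $\theta'_{G,t}=\theta_{G,t}$ for all $t\in G$, then (F2) applies at $\min G$. Otherwise take the last $t\in G$ at which the vectors differ. Their shares at $b_{t^+}$ agree, by (2) if $t^+<k$ and by equality of traces if $t^+=k$. So (F1) applies.

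Next we pierce the intervals $[t,\tau_t]$ greedily. Put $s_{-1}=0$. For $i=0,1,\dots$, consider the indices $t>s_{i-1}$ with $\tau_t<k$, and stop if there are none. Otherwise let $t_i$ be one with the smallest $\tau_t$, and put $s_i=\tau_{t_i}$. Then
$$t_0\le s_0<t_1\le s_1<\dots<k.$$
If $t_d$ were defined, the chain $\{t_0,\dots,t_d\}$ would satisfy $\tau_{t_i}<t_i^+$ for all $i\le d$. It would then flag none of its items, a contradiction. So the set $A$ of chosen points $s_0,s_1,\dots$ has size at most $d$.

We claim that $\tau_t\ge\mathrm{next}_A(t)$ for every $t$. This is clear if $\tau_t=k$. Otherwise, since the procedure stopped, there is an $i$ with $s_{i-1}<t\le s_i$. The choice of $t_i$ gives $\tau_t\ge s_i=\mathrm{next}_A(t)$. By Lemma 3.2,
$$\sum_t\pi_H(v_t)=\sum_ta_t\varphi(\tau_t-t)\ge\sum_ta_t\varphi(\mathrm{next}_A(t)-t)\ge\rho.\qquad■$$

It remains to express these weighted constraints with 0-1 coefficients. The positive values of $\pi_H(v)/\rho$ lie in a finite set that does not depend on $M$. We may therefore fix positive integers $K,Q$, independent of $M$, such that
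$$n_H(v):=\Big\lceil\frac{K\pi_H(v)}\rho\Big\rceil\le\min\Big\{Q,\ \Big(1+\frac\epsilon2\Big)\frac{K\pi_H(v)}\rho\Big\}\quad\text{for all }H,v.\tag{3}$$
The instance is as follows.

- The elements are the pairs $(H,j)$, where $H$ is a history and $j\in\mathbb Z_Q$.
- Each item $v$ of positive price has $Q$ *copies* $(v,i)$, $i\in\mathbb Z_Q$. These are the sets. Each costs $\frac KQw_s(v)$ in stage $s$.
- The set $(v,i)$ contains $(H,j)$ if and only if $(i-j)\bmod Q<n_H(v)$.
- The target set of a leaf $\ell$ consists of all $(H,j)$ such that $H$ has the same trace as $H_\ell$.

Items of price zero have $\pi_H(v)=0$ and play no role. There are at most $kBq^{2M2^k}$ items and at most $B^kq^{2Mk2^k}$ histories, which gives the size bound $2^{CM}$. The ratio of the largest price to the smallest does not depend on $M$. Neither the set system nor its prices depend on $N$.

**Lemma 5.6** *Every instance in the distribution has $OPT\le1$.*

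**Proof :** The item $v_t(H_\ell)$ is determined by the stage $t$ ancestor of $\ell$. At that node, buy a fraction $1/K$ of each of its copies. This costs $a_t$, for a total of 1 on every path. A target element $(H,j)$ lies in $n_H(v)$ copies of each item $v$. By Lemma 5.5, it is covered to the extent
$$\sum_t\frac{n_H(v_t(H_\ell))}K\ge\frac1\rho\sum_t\pi_H(v_t(H_\ell))\ge1.\qquad■$$

### 5.4 The cost of a shallow algorithm

There are three independent sources of randomness: the labels, the realized path $u_1,\dots,u_k$, and the coins $\omega$ of the algorithm and of the black box. The black box uses its coins only to select children. Let $H^*=H_{u_k}$, and abbreviate $\tau=\tau_{H^*}$ and $\pi=\pi_{H^*}$. The *view* in stage $s$ consists of the algorithm's coins, the nodes $u_1,\dots,u_s$, and all samples drawn up to the end of that stage.

An item's value $\pi(v)$ can exceed its stage $s$ price only if $\tau(v)>s$. We show that the algorithm can rarely find such an item.

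**Lemma 5.7** *Fix $s<k$ and an item $v$. Let $Y\ge0$ be a function of the view in stage $s$ that vanishes unless the set of leaves sampled so far is thin. Then $\mathrm E[Y\,\mathbf 1\{\tau(v)>s\}]\le2^k\delta\,\mathrm E[Y]$.*

**Proof :** Let $v=(t,b,(\psi_G))$. Suppose first that $s<t$. Conditioning on the labels, $\omega$ and $u_s$ fixes $Y$ and leaves $b(u_t)$ uniform. The event $\tau(v)>s$ requires $b(u_t)=b$, which has probability $1/B\le\delta$.

Now suppose that $s\ge t$. Then $\tau(v)>s$ requires some chain $G\ni t$ with $t^+>s$ to flag $v$. There are at most $2^{k-1}$ chains. So it suffices to show that, for each such chain, (F1) and (F2) each contribute at most $\delta\,\mathrm E[Y]$.

For (F1), condition again on the labels, $\omega$ and $u_s$. This fixes $Y$ and $\psi_G-\theta_{G,u_t}$, and leaves $b(u_{t^+})$ uniform. By Lemma 5.2(ii), (F1) has conditional probability at most $\delta$.

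For (F2), we have $t=\min G$. Condition instead on $\omega$ and the whole realized path. The run through stage $s$ is now a deterministic decision tree that queries the secrets of leaves. A branch of this decision tree fixes $Y$ and a set $\mathcal L$ of queried leaves. The branch is followed precisely when the secrets at $\mathcal L$ take specified values. If $\mathcal L$ is not thin, then $Y=0$. If $\mathcal L$ is thin, Lemma 5.3 shows that $\sigma_{G,u_t}$ is uniform given the branch. It then equals $\psi_G[0]$ with probability $1/q\le\delta$. ■

**Proof of Theorem 5.1 :** Let $x_s(v)$ be $K/Q$ times the total amount of the copies of $v$ bought in stage $s$. The algorithm pays $P=\sum_{s\le k}P_s$, where $P_s=\sum_vw_s(v)x_s(v)$.

The $Q$ elements $(H^*,j)$ are all targets, and each copy of $v$ contains $n_{H^*}(v)$ of them. Adding their covering constraints gives $\sum_{s,v}n_{H^*}(v)x_s(v)\ge K$. By (3),
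$$\sum_{s,v}\pi(v)x_s(v)\ge\Big(1-\frac\epsilon2\Big)\rho.$$
We have $\pi(v)\le w_s(v)$ when $\tau(v)\le s$, and $\pi(v)\le\Lambda w_s(v)$ always. Since $\tau(v)\le k$, it follows that
$$P+\Lambda\sum_{s<k}X_s\ge\Big(1-\frac\epsilon2\Big)\rho,\qquad\text{where }X_s=\sum_vw_s(v)x_s(v)\mathbf 1\{\tau(v)>s\}.\tag{4}$$

Let $E_s$ be the event that $P_s\le\rho$ and that the leaves sampled through stage $s$ form a thin set. Put $X=\sum_{s<k}X_s\mathbf 1_{E_s}$. Apply Lemma 5.7 with $Y=w_s(v)x_s(v)\mathbf 1_{E_s}$, and sum over $s$ and $v$. This gives $\mathrm E[X]\le k2^k\delta\rho$.

Suppose that the final sample is thin and $P<(1-\epsilon)\rho$. Then every $E_s$ holds, and (4) gives $X>\epsilon\rho/(2\Lambda)$. By Markov's inequality this has probability at most $2\Lambda k2^k\delta/\epsilon\le\epsilon/2$. Lemmas 5.4 and 5.6 complete the proof. ■

**Proof of Theorem 3.3(ii) :** Since $\rho_{k-1}=1\le\alpha<\rho_d$, we have $d\le k-2$. Choose $\epsilon$ with $(1-\epsilon)^2\rho_d>\alpha$, and let $M=\lfloor(\log_2m)/C\rfloor$. Pad the set system of Theorem 5.1 with empty sets until it has $m$ sets, and scale the prices into $[1,W]\subseteq[1,m]$. Let $N$ be the algorithm's sample size on this system. If (a) or (b) held, then on some instance the algorithm's expected cost would be at least $(1-\epsilon)^2\rho_d\cdot OPT>\alpha\cdot OPT$. So its depth exceeds $d$, and $N\ge(M+1)^{d+1}$. ■

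## 6 Applications

**Values of the thresholds** The number $\rho_d$ is the value of a linear program whose size depends only on $k$. The next lemma gives the formulas quoted in the introduction.

**Lemma 6.1** *Let $\varphi$ be an inflation law with $\lambda:=\varphi(1)>1$.*

*(i) $\rho_d\ge\lambda-(\lambda-1)\frac d{k-1}$, with equality if $d\ge\frac{k-1}2$ or if $\varphi$ is the total law.*

*(ii) $\varphi(g)/(k-1)\le\rho_d\le\varphi(g)$, where $g=\lceil k/(d+1)\rceil-1$.*

*(iii) $\Lambda=\rho_0>\rho_1>\dots>\rho_{k-1}=1$.*

**Proof :** (i) Every $A$ omits at least $k-1-d$ stages, and each omitted stage incurs a factor of at least $\lambda$. Averaging over $t$ gives the bound. For the total law, a uniformly random $d$-set attains it. If $d\ge\frac{k-1}2$, place the $k-1$ stages on a cycle, choose $k-1-d$ pairwise nonadjacent ones, and omit a uniformly random rotation of them. Every postponement then lasts one stage, and the bound is attained.

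(ii) The points of $A\cup\{k\}$ are the right ends of at most $d+1$ blocks that partition $[k]$. Blocks of nearly equal length give the upper bound. Some block always has length at least $g+1$. If $g\ge1$, its first stage lies in $[k-1]$ and incurs a factor of at least $\varphi(g)$, so averaging over $t$ gives the lower bound. If $g=0$, the lower bound is trivial.

(iii) The end values are immediate. Adding a uniformly random stage to a set drawn from an optimal distribution for $\rho_{d-1}$ shows that $\rho_d-1\le(1-\frac1{k-1})(\rho_{d-1}-1)$. By (i), $\rho_{d-1}>1$. ■

Applying Theorem 3.3(i) to $d$ and Theorem 3.3(ii) to $d-1$ gives the following.

**Corollary 6.2** *In the setting of Theorem 3.3, let $d\ge1$ and $\rho_d<\alpha<\rho_{d-1}$. For large $m$, the least depth of an $\alpha$-approximation algorithm is exactly $d$, and the least sample size is $\Theta(\log^dm)$.*

**First-stage decisions** The main theorem of [18] concerns only the first-stage decision $\hat x$. It measures $\hat x$ by $h(\hat x)$, the cost of buying $\hat x$ and continuing optimally. Say that a first-stage algorithm has ratio $\alpha$ if $\mathrm E[h(\hat x)]\le\alpha\cdot OPT$. Such an algorithm has one new option, which is to buy nothing and leave everything to the optimal continuation. Accordingly, define $\rho'_d$ as in (1), but also allow the set $A_0=\{2,\dots,k-1\}$.

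**Theorem 6.3** *Theorem 3.3 holds for first-stage algorithms, with $\rho'_d$ in place of $\rho_d$. The lower bound also holds for algorithms that only guarantee $h(\hat x)\le\alpha\cdot OPT$ with probability $\frac12$.*

**Proof :** For the upper bound, draw $A$ from an optimal distribution. If $1\notin A$, return $\mathbf 0$, and note that $h(\mathbf 0)\le F(y^A)$. Otherwise $|A|\le d$, and we return the root purchase made in the proof of Theorem 4.2. Its $h$-value is at most the cost of the full solution defined there. The proof of Lemma 3.1 then gives the ratio.

For the lower bound, take $\rho=\rho'_d$ and take minimax weights $a_t$ for the enlarged family of sets. Make two changes to Section 5. Use only chains that contain stage 1. In the definition of $\tau_H$, let a flag of type (F2) contribute the value 2 instead of $t^+$.

Lemma 5.5 remains true. If $\tau_1\ge2$, then $\tau_t\ge\mathrm{next}_{A_0}(t)$ for all $t$. If $\tau_1=1$, no chain flags $v_1$, and the greedy procedure starts with $t_0=1$. Any chain it produces therefore contains stage 1, and the proof applies unchanged.

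Now follow $\hat x$ by an optimal continuation, which may depend on all the labels and makes no calls. Lemma 5.7 holds as before for $s=1$. For $s\ge2$, flags of type (F2) cannot cause $\tau(v)>s$. The remaining cases of that lemma were proved conditionally on the labels, so they allow $Y$ to depend on the labels as well. Hence the total payment satisfies $\Pr[P<(1-\epsilon)\rho'_d]\le\epsilon$. Since $\mathrm E[P]=\mathrm E[h(\hat x)]$, the lower bound in expectation follows as before.

Finally, suppose that $h(\hat x)\le\alpha\cdot OPT\le\alpha$ with probability at least $\frac12$. Markov's inequality gives
$$\Pr[P<(1-\epsilon)\rho'_d]\ge\frac12\Big(1-\frac{\alpha}{(1-\epsilon)\rho'_d}\Big).$$
For $\alpha<\rho'_d$ and small $\epsilon$ this exceeds $\epsilon$, a contradiction. ■

Since $|A_0|=k-2$, we have $\rho'_{k-2}=\rho_{k-2}=1+\frac{\lambda-1}{k-1}$. So any algorithm that matches the guarantee of [18], even for the first-stage decision alone, must nest its samples as deeply as the SAA method does.

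**Limits of the results** Our constants depend on $k$, $\varphi$ and the distance from $\alpha$ to the thresholds, and we do not settle the case $\alpha=\rho_d$. The lower bounds apply to every class of programs that contains fractional set cover. The matching algorithm needs the constraints to appear only in the last stage. The general class of [18] also permits constraints in intermediate stages, which can make postponement infeasible. Determining the thresholds for that class remains open.

## References

[1] D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.

[2] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Proceedings of CRYPTO*, 1988.

[3] J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, 32(1):44–63, 2018.

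[4] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[5] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *Proceedings of EUROCRYPT*, 2007.

[6] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[7] A. Gupta, V. Nagarajan, and V. V. Vazirani. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445, 2013.

[8] D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 286:159–201, 1984.

[9] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[10] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

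[11] G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 187:487–532, 2021.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

[13] M. M. C. R. Reaiche. A note on sample complexity of multistage stochastic programs. *Operations Research Letters*, 44(4):430–435, 2016.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[15] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1):1–8, 2006.

[16] D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53(6):978–1012, 2006.

[17] M. Siddig, Y. Song, and A. Khademi. Rolling horizon policies in multistage stochastic programming. arXiv:2102.04874, 2021.

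[18] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4):975–1004, 2012. Preliminary version in *Proceedings of FOCS*, 2005.

[19] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
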